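# An Exponential Lower Bound for the Dual Spectral Projected Gradient Method in Generalized Log-det Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual spectral projected gradient (DSPG) method of Namchaisiri and Yamashita solves log-det semidefinite programs with linear constraints and a sum of norm terms. Its convergence proof uses an upper bound on the iterates and a lower bound on the step length, both obtained by compactness. We show that neither bound can be made polynomial. Fix any parameters with line-search memory $M\ge3$ and Armijo constant $\gamma<1/2$. For infinitely many matrix orders $n$, we construct an instance with polynomially bounded data and a well-conditioned cost matrix whose solution is a multiple of the identity. Started at the origin, the method needs more than $2^{n^{1/6}}$ iterations to halve its initial objective gap. The data are finely tuned real numbers, and the arithmetic is exact. For polynomially bounded and conditioned instances started at the origin, we also prove a quasi-polynomial iteration bound when $M=1$, and a polynomial bound for every $M$ after a one-line change of the method.

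## 1. Introduction

We study the worst-case iteration count of a first-order method for the problem

$$
\min_{X\in\mathbb S^n}\ f(X):=C\bullet X-\mu\log\det X+\sum_{h=1}^H\lambda_h\|\mathcal Q_h(X)\|_{p_h}\quad\text{s.t.}\quad\mathcal A(X)=b,\ \ X\succ O.\tag{$\mathcal P$}
$$

Here $\mu>0$, $\lambda_h\ge0$ and $p_h\in[1,\infty]$. The maps $\mathcal Q_h:\mathbb S^n\to\mathbb R^{n_h}$ are linear, and $\mathcal A(X)=(A_l\bullet X)_l\in\mathbb R^m$. Covariance selection, the graphical lasso and its block and multi-task variants are special cases.

Nakagaki et al. [15] introduced the DSPG method for the $\ell_1$ case. It applies the spectral projected gradient method [2] to the dual problem, with the Barzilai–Borwein step [1] and the non-monotone line search of [6]. Positive definiteness is maintained by shortening the step. The method was adapted to clustering penalties in [16]. Namchaisiri and Yamashita [17] extended it to $(\mathcal P)$ and proved that the objective values converge.

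That proof depends on a bound for the primal iterates [17, Corollary 4] and a bound for the step length [17, Lemma 8]. Both come from the compactness of a level set. A level set of $\log\det$ can contain exponentially ill-conditioned matrices, so the resulting constants can be exponentially bad. One might expect this to be only a weakness of the proof, because the barrier pushes the iterates away from such matrices.

Earlier results support this expectation. When the gradient is Lipschitz continuous, non-monotone methods satisfy complexity bounds of the same order as monotone ones [4, 7]. With only a local Lipschitz constant, their asymptotic convergence is also known [8]. For self-concordant objectives, step sizes based on the local norm give guarantees that avoid the Lipschitz constant [18, 20].

The closest negative results are of a different kind. The projected Barzilai–Borwein method can cycle without a line search [5], and affine scaling can fail when it steps very close to the boundary [14]. Recent lower bounds for the Barzilai–Borwein method concern linear rates on quadratics [11, 19]. An exponential lower bound is known for constant-step gradient descent on certain nonconvex functions with unbounded Hessian [12]. We know of no earlier superpolynomial lower bound for DSPG.

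Call an instance $R$-bounded if its size, its data and the conditioning of its solution are bounded by $R$, in the sense made precise in Section 2. For runs started at the origin, we obtain the following results.

- **Lower bound (Theorem 7).** Let $M\ge3$ and $\gamma<1/2$, which includes the parameters used in [17]. There are $n^{17}$-bounded instances on which DSPG needs more than $2^{n^{1/6}}$ iterations to halve its gap. The initial matrix has bounded condition number and the solution has condition number one, but the iterates reach condition number $2^{n^{1/6}}$.
- **Upper bounds (Theorem 10).** On $R$-bounded instances, accuracy $\delta$ is reached within $\exp(R^{O(1)})/\delta^2$ iterations. For the monotone search $M=1$, the bound falls to $R^{O(\log R)}/\delta^2$. Thus the exponential behavior requires non-monotonicity.
- **A repair (Theorem 10).** Capping the spectral step at $1/\|X^k\|$ gives the bound $R^{O(1)}/\delta^2$ for every $M$.

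The lower bound rules out any polynomial iteration bound in terms of dimension, magnitude and conditioning. Our data are real numbers with no polynomial bound on their bit length, so we make no claim about bit complexity or floating-point runs. Prescribing a trajectory and then fitting a problem to it is a familiar approach (see, e.g., [3]). We also use the covering-interval argument of one-dimensional dynamics [13].

Section 2 recalls the method. Section 3 builds the instance together with a trajectory, and Section 4 shows that the method follows this trajectory. Section 5 proves the upper bounds, and Section 6 lists open questions.

### 1.1 Notation and symbols

The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\circ$ for the entrywise product, $\mathbf 1$ for the all-ones vector and $\operatorname{Diag}(v)$ for the diagonal matrix with diagonal $v$.

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the parameters of Algorithm 1. In Sections 3 and 4, $n$ is large and $o(\cdot)$ refers to $n\to\infty$, uniformly over all phases and iterations.

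## 2. The DSPG method

Let $p_h^*$ be the conjugate exponent of $p_h$, and let $\mathcal S_h=\{\mathcal Q_h^\top(z):\|z\|_{p_h^*}\le\lambda_h\}$. For $U=(y,S_1,\dots,S_H)$, put

$$
\mathcal B(U)=-\mathcal A^\top(y)+\sum_hS_h,\qquad Z(U)=C+\mathcal B(U),\qquad X(U)=\mu Z(U)^{-1}.
$$

With $\mathcal M=\mathbb R^m\times\mathcal S_1\times\dots\times\mathcal S_H$, the dual problem is

$$
\max\ g(U):=b^\top y+\mu\log\det Z(U)+n\mu-n\mu\log\mu\quad\text{s.t.}\quad U\in\mathcal M,\ \ Z(U)\succ O.\tag{$\mathcal D$}
$$

Its gradient is $\nabla g(U)=(b-\mathcal A(X(U)),X(U),\dots,X(U))$. We keep the hypothesis of [17].

**Assumption 1.** The map $\mathcal A$ is surjective, and both $(\mathcal P)$ and $(\mathcal D)$ have feasible points.

Under this assumption $(\mathcal D)$ has an optimal solution $U^*$. The matrix $X^*=X(U^*)$ is the unique solution of $(\mathcal P)$, and $g^*:=g(U^*)=f(X^*)$. We write $Z^k=Z(U^k)$ and $X^k=X(U^k)$.

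> **Algorithm 1** (DSPG [17]).
>
> **Step 0.** Fix $\varepsilon\ge0$, $\tau,\gamma,\beta\in(0,1)$, $0<\alpha_{\min}\le\alpha_0\le\alpha_{\max}<\infty$, an integer $M\ge1$ and a feasible $U^0$. Set $k=0$.
>
> **Step 1.** Stop if $\|P_{\mathcal M}(U^k+\nabla g(U^k))-U^k\|\le\varepsilon$.
>
> **Step 2.** Put $D^k=P_{\mathcal M}(U^k+\alpha_k\nabla g(U^k))-U^k$. Let $\nu_k$ be the largest $\nu\le1$ with $Z^k+\nu\mathcal B(D^k)\succeq(1-\tau)Z^k$. Take the largest $\sigma_k\in\{1,\beta,\beta^2,\dots\}$ for which $t_k=\sigma_k\nu_k$ satisfies
> $$g(U^k+t_kD^k)\ge\min_{[k-M+1]_+\le l\le k}g(U^l)+\gamma t_k\langle\nabla g(U^k),D^k\rangle.\tag{2.1}$$
>
> **Step 3.** Put $U^{k+1}=U^k+t_kD^k$. Let $\alpha_{k+1}$ be the point of $[\alpha_{\min},\alpha_{\max}]$ nearest to
> $$\frac{\|U^{k+1}-U^k\|^2}{\langle U^{k+1}-U^k,\nabla g(U^k)-\nabla g(U^{k+1})\rangle},$$
> or $\alpha_{\max}$ if the denominator is not positive. Increase $k$ and go to Step 1.

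This definition of $\nu_k$ is equivalent to the eigenvalue formula in [17]. As in the experiments there, we always take $U^0=0$.

For $R\ge2$, an instance satisfying Assumption 1 is **$R$-bounded** if:

- $n,H\le R$, and $\|S\|\le R$ for every $S\in\mathcal S_h$ and every $h$;
- $\mu$, the eigenvalues of $C$ and $X^*$, and the singular values of $\mathcal A$ all lie in $[1/R,R]$.

## 3. The proposed instance

All matrices in the instance are diagonal, and the run is divided into phases. In each phase a group of small entries of $Z$, the *front*, is halved. The loss in $\log\det Z$ is paid for by doubling a more numerous group, the *source*. Two obstacles have to be overcome.

First, the projection would normally select a direction that enlarges the front. We keep it occupied with a *rotor*, whose entries are permuted cyclically and which makes no net progress.

Second, a turn of the rotor has a large directional derivative and a tiny gain, so a monotone line search would reject it. A *spring*, driven by a component of $y$, makes $g$ dip at every third iterate. Only the step into the dip faces a tight reference value in (2.1), and that step has a tiny linearized gain.

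### 3.1 Rotors and springs

Put $\rho=1-\tau$, $\varsigma=\rho^{3/2}$ and $G=8/\varsigma$. With superscripts taken modulo 3, let

$$
r^0=(1,\rho,\varsigma),\qquad r^1=(\rho,\varsigma,1),\qquad r^2=(\varsigma,1,\rho),\qquad d^\kappa=r^{\kappa+1}-r^\kappa.
$$

Each $d^\kappa$ has sum zero. Define $c_+=\rho+\varsigma/\rho+1/\varsigma-3$ and $c_-=\varsigma+1/\rho+\rho/\varsigma-3$. Then

$$
\sum_j\frac{d_j^\kappa}{r_j^\kappa}=c_+,\qquad\sum_j\frac{d_j^{\kappa-1}}{r_j^\kappa}=-c_-,\qquad\sum_j\frac{d_j^{\kappa+1}}{r_j^\kappa}=c_--c_+.\tag{3.1}
$$

We have $c_->0$ by the arithmetic–geometric mean inequality, and

$$c_+-c_-=\frac{(1-\rho)(1-\varsigma)(\rho-\varsigma)}{\rho\varsigma}>0.$$

Hence the last two sums in (3.1) have modulus strictly less than $c_+$. Also $c_+<G$.

A rotor has these three coordinates and a fourth, its *brake*. It is started along $d^{\rm st}=(Gr^0-\mathbf 1,-\tau)$. The sum $\Sigma$ of the entries of $d^{\rm st}$ satisfies $4/\varsigma\le\Sigma\le3G-3$.

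For small $\eta\ge0$ put $\zeta=\rho\tau/(\tau+2\rho^2\eta)$. The spring vector $e(\eta)\in\mathbb R^q$, where $q=q_2(q_1+2)$, consists of $q_2$ copies of

$$
\Big(1,\ -\zeta,\ \underbrace{-\tfrac{1-\zeta}{q_1},\dots,-\tfrac{1-\zeta}{q_1}}_{q_1}\Big).
$$

Its entries $e_j$ sum to zero. Define

$$
\phi_\eta(x)=\sum_j\log(1+xe_j),\qquad\psi_\eta(x)=\sum_j\frac{e_j^2}{1+xe_j}.
$$

Then

$$
\phi_\eta'(x)=-x\psi_\eta(x),\qquad\sum_j\frac1{1+xe_j}=q+x^2\psi_\eta(x).\tag{3.2}
$$

Let $\xi=\tau/\rho$. As $q_1\to\infty$, the numbers $-\phi_0(\xi)/q_2$, $\psi_0(\xi)/q_2$ and $\psi_0(0)/q_2$ tend to $\tau^2/\rho$, $2\rho$ and $1+\rho^2$, respectively. Since $\gamma<1/2$, we can fix $q_1>\tau/\rho$ and then $q_2$ so that

$$
-\phi_0(\xi)>\gamma\xi^2\psi_0(\xi),\qquad\psi_0(0)>\psi_0(\xi),\qquad-\phi_0(\xi)\ge3G.\tag{3.3}
$$

For small $\eta$, the largest and smallest entries of $e(\eta)$ are $1$ and $-\zeta$.

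### 3.2 The data

Let $J$ be large. Define $I_0=0$, $I_{\ell+1}=\lfloor4I_\ell/3\rfloor+1$ and $T=I_{J+1}-1$. The phases are $i=0,\dots,T$. Phase $i$ belongs to *epoch* $\ell$ if $I_\ell\le i<I_{\ell+1}$, and its *age* is $a_i=i-I_\ell\le i/4$.

Each phase $i$ has its own *module* of $q+4$ coordinates, consisting of rotor $i$ and spring $i$. Put $n_0=(T+1)(q+4)$. Each epoch $\ell$ has its own source of $N_\ell=3\cdot4^{J-\ell}n_0$ coordinates. Thus $n=4^{J+1}n_0$. Since $T=\Theta((4/3)^J)$ and $(4/3)^6>16/3$, we have

$$
T=o(n),\qquad T/n^{1/6}\to\infty,\qquad a_T\ge T/4-1.\tag{3.4}
$$

The front of phase $i$ in epoch $\ell$ consists of all later modules and all later sources. It has at most $N_\ell/3\le n/4$ coordinates. For $i=T$ it is empty, and statements about it are void.

Set

$$
\mu=n^{17},\qquad\Lambda_i=n^6-in^4,\qquad L_i=n^44^{a_i},\qquad\eta_i=n^{-5}2^{-i/2}.
$$

Then $\Lambda_i=(1-o(1))n^6$ and $L_i\eta_i\le1/n$. We write $e^i$ for $e(\eta_i)$ placed on spring $i$. Padding with zeros, define the following vectors of $\mathbb R^n$:

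$$
\begin{aligned}
u_i&=\frac{\Lambda_i}{c_+L_i}\Big(4^{a_i}\mathbf 1_{\text{source of phase }i}-\tfrac12\mathbf 1_{\text{front of phase }i}\Big),\\
W_i^\kappa&=u_i+\frac{G\Lambda_i}{c_+}\,(d^\kappa\text{ on rotor }i)&&(0\le i\le T,\ \kappa=0,1,2),\\
W_i^{\rm st}&=\frac{K_i}{\Sigma}\,(d^{\rm st}\text{ on rotor }i)&&(1\le i\le T),\\
W^\star&=0.6\,n^5\,\mathbf 1.
\end{aligned}
$$

The entries of $u_i$ are $O(n^2)$. Let $\mathcal W$ be the set of the $4T+4$ vectors $W$ above. Let $v^0$ equal $(Gr^0,\rho)$ on rotor $0$ and $1$ elsewhere.

The instance has $H=1$, $\lambda_1=1$, $p_1=\infty$, $b=0$ and

$$
C=\operatorname{Diag}\Big(v^0+\sum_{l=0}^Tx_l^0e^l\Big),\qquad A_l=-\operatorname{Diag}(e^l),\qquad\mathcal Q_1(X)=\big(\operatorname{Diag}(W-v^0)\bullet X\big)_{W\in\mathcal W}.
$$

Hence $\mathcal S_1=\operatorname{conv}\{\pm\operatorname{Diag}(W-v^0):W\in\mathcal W\}$. The numbers $K_i$ and $x_l^0$ will be chosen together with the trajectory.

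### 3.3 The trajectory

A *state* is a triple $(v,\vartheta,x)\in\mathbb R^n\times\mathbb R\times\mathbb R^{T+1}$ in which $v$ is constant on each spring. Let $w_l$ be the value of $v/\vartheta$ on spring $l$. The state represents the dual point $S=\operatorname{Diag}(v/\vartheta-v^0)$, $y_l=w_lx_l-x_l^0$, for which

$$
Z=\vartheta^{-1}\operatorname{Diag}\Big(v\circ\big(\mathbf 1+\textstyle\sum_lx_le^l\big)\Big).
$$

The initial state $(v^0,1,x^0)$ represents $U^0=0$.

A *step* with target $W\in\mathcal W$ and duration $s$ uses $t=s/(\vartheta+s)$. It moves $S$ by $t(\operatorname{Diag}(W-v^0)-S)$ and $y$ by $t\alpha\nabla_yg$. Here $\alpha=\alpha_0$ in the first step and $\alpha=\alpha_{\min}$ afterwards. By (3.2), the new state is

$$
v'=v+sW,\qquad\vartheta'=\vartheta+s,\qquad x_l'=\frac{w_l}{w_l'}\,x_l\big(1-h_l\psi_{\eta_l}(x_l)\big),\quad\text{where }h_l=\frac{t\alpha\mu}{w_l^2}.\tag{3.5}
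$$

A *cycle* of phase $i$ consists of three steps with the same target. The duration of each step is chosen so that a designated entry of $Z$ is multiplied by exactly $\rho$.

| Step | Designated entry |
|---|---|
| load | an entry of spring $i$ with coefficient $-\zeta$ |
| release | an entry of spring $i$ with coefficient $1$ |
| main | for target $W_i^{\rm st}$, the brake of rotor $i$; for target $W_i^\kappa$, the entry of rotor $i$ where $r^\kappa$ equals $1$ |

Phase $i\ge1$ consists of a *start cycle* with target $W_i^{\rm st}$, followed by $L_i$ cycles with targets $W_i^0,W_i^1,W_i^2,W_i^0,\dots$. We call the latter *turns*. Phase $0$ has no start cycle, and its first load step is omitted.

Let $z_0=1$. For $i\ge1$, let $z_i$ be the common value of $v$ on the front of phase $i-1$ when that phase ends. Put

$$
\bar s_i=c_+z_i/\Lambda_i,\qquad\mathcal J_i=[-3\eta_i,-\eta_i].
$$

The durations in phase $i$ depend only on $\vartheta$ and on module $i$. We can therefore construct the phases one at a time.

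**Lemma 2.** *Suppose that phase $i$ begins with $\vartheta\le2$ and $2^iz_i\in[1/2,2]$, and that $K_i\in[n^6/3,n^6]$ if $i\ge1$. Then the value of $x_i$ at the beginning of the phase can be chosen so that the following hold.*

1. *Every load step begins with $x_i\in\mathcal J_i$. Every release step takes $x_i$ from $\xi+O(\eta_i)$ to $O(\eta_i)$. The last release step ends with $x_i=0$.*
2. *Load and release steps have duration $O(\eta_i\bar s_i/n)$. Main steps have duration $\Theta(\bar s_i)$, and in a turn this duration is $(1+O(\eta_i))\bar s_i$.*
3. *After the start cycle (if any) and $\kappa$ turns, $v$ equals $z_i\big((Gr^\kappa,\rho)+O(\eta_i)\big)$ on rotor $i$.*

*Proof.* Write $\eta=\eta_i$ and $w=w_i=z_i/\vartheta$. Note that $\bar s_i=\Theta(n^{-6}2^{-i})$. We first estimate any initial sequence of cycles whose load steps begin in $\mathcal J_i$. We assume $\vartheta\le3$ throughout, and verify this below.

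*The spring.* The target vanishes on spring $i$. So an entry of $Z$ with spring coefficient $e_j$ is affine in $t$, with slope

$$-w-e_j\alpha\mu x\psi_\eta(x)/w,\qquad x=x_i.$$

For a load step both terms are negative. The step is therefore well defined and has $h_i=O(1/\eta)$. Since $\eta^2=n^{-10}2^{-i}$, its duration is $O(z_i^2/(\eta\mu))=O(\eta\bar s_i/n)$.

The new value $x'$ satisfies $1-\zeta x'=\rho(1+s/\vartheta)(1-\zeta x)$. Thus

$$x'=\rho x+\tau/\zeta+o(\eta)=\xi+O(\eta).$$

In place of the omitted step of phase $0$, we set $x_0^0=\rho x+\tau/\zeta$ for a parameter $x\in\mathcal J_0$.

For the release step both terms of the slope are again negative, and $h_i=O(1)$. This step ends at

$$
x''=\rho x'-\tau+o(\eta)=\rho^2(x+2\eta)+o(\eta).\tag{3.6}
$$

*The rotor.* A main step with designated entry $j$ has duration

$$
s=\frac{\tau v_j}{|W_j|+\rho v_j/\vartheta}=(1+O(\eta))\frac{\tau v_j}{|W_j|}.
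$$

The start cycle therefore has total duration $(1+O(\eta))z_i\Sigma/K_i$. This gives statement 3 for $\kappa=0$.

At the beginning of a turn, write the three rotor entries as $Gz_i(r^\kappa+\epsilon)$. Let $\epsilon_1,\epsilon_2,\epsilon_3$ be the errors at the positions where $r^\kappa$ equals $1,\rho,\varsigma$, respectively. As long as $\|\epsilon\|\le1/2$, the turn has duration $(1+\epsilon_1+O(\eta))\bar s_i$. It changes $\epsilon$ by $(\epsilon_1+O(\eta))d^\kappa$.

The sum of the errors is invariant and is $O(\eta)$. After relabeling the positions for $r^{\kappa+1}$, we obtain

$$
\begin{pmatrix}\epsilon_1'\\\epsilon_2'\end{pmatrix}=\begin{pmatrix}-\varsigma&-1\\\rho&0\end{pmatrix}\begin{pmatrix}\epsilon_1\\\epsilon_2\end{pmatrix}+O(\eta).
$$

The eigenvalues of this matrix are complex, with modulus $\sqrt\rho<1$. Its powers are summable, so $\epsilon=O(\eta)$ by induction. The total duration of the phase is $O(L_i\bar s_i)=O(n^{-2}2^{-i/2})$, so $\vartheta\le3$ persists. This proves statements 2 and 3 for such sequences of cycles.

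*Choice of the initial value.* Regard the initial $x\in\mathcal J_i$ as a parameter. Suppose that on some compact interval of parameters all earlier cycles begin in $\mathcal J_i$, and the value at the beginning of the current cycle ranges over exactly $\mathcal J_i$. This holds for the first cycle. All quantities depend continuously on the parameter.

By (3.6), the range of $x''$ contains $[-\rho^2\eta/2,\rho^2\eta/2]$. The main step has $h_i=\Theta(n^{11}2^i)\to\infty$. By (3.5), the range of $x_i$ after that step contains $\mathcal J_i$. A continuous function whose image contains a compact interval maps some compact subinterval exactly onto it. Hence the hypothesis holds for the next cycle on a smaller interval.

In the last cycle we choose a parameter for which $x''=0$. ∎

By (3.5), $x_i$ remains zero after its phase. We next choose $K_{i+1}$. Let $\pi_i(v)=\sum_j(u_i)_j/v_j$, and let $v^{\rm end}$ be the value of $v$ at the end of phase $i$. Define

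$$
\frac{K_{i+1}}{z_{i+1}}=\frac{\Lambda_i}{z_i}+\pi_i(v^{\rm end})+\frac{n^6}{2L_iz_i}.\tag{3.7}
$$

By Lemma 2, phase $i$ lowers $v$ on the front by $(1/2+O(\eta_i))z_i$. It raises $v$ on the source by $(1+O(\eta_i))4^{a_i}z_i$. Since $\sum_i\eta_i=o(1)$, induction gives

$$
z_i=(1+o(1))2^{-i},\qquad\vartheta=1+o(1),\qquad K_{i+1}=\tfrac12\Lambda_i+O(n^3).\tag{3.8}
$$

So Lemma 2 applies to every phase. Summing the increments within an epoch shows that

$$
\text{in phase }i,\ v\text{ rises on the source from }(1+o(1))4^{a_i}z_i\text{ to }(2+o(1))4^{a_i}z_i.\tag{3.9}
$$

It remains to bring each spring to its required value without disturbing the earlier phases.

**Lemma 3.** *For each $l\ge1$, the number $x_l^0$ can be chosen so that $|x_l|\le3\eta_l$ until phase $l$ begins, and so that $x_l$ then has the value selected in Lemma 2.*

*Proof.* Consider a step of phase $i<l$. We have $w_l\le w_i$, so $h_l\ge h_i$. Also $w_l/w_l'=1+o(1)$.

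In a main step $h_i\to\infty$. The same holds in a load step, because $|x_i'/x_i|\to\infty$. In a release step, (3.5) gives $h_i=(1+o(1))/\psi_0(\xi)$.

By the second inequality of (3.3), there is a constant $c_0\in(0,1)$ with the following property. For $0<|x_l|\le3\eta_l$, the ratio $x_l'/x_l$ is at most $-1$ in a load step, at most $-c_0$ in a release step, and at most $-1/c_0$ in a main step.

We now work backwards from the beginning of phase $l$, using the intermediate value theorem. A value of modulus at most $3\eta_l$ has a preimage of modulus at most $3c_0\eta_l$ under a main step. That value has successive preimages of modulus at most $3\eta_l$ under the release and load steps. Repeating this over the finitely many earlier cycles defines $x_l^0$. ∎

The instance and the trajectory are now fixed. In phase $i$, all diagonal entries of $Z$ lie between $\Omega(z_i)$ and $2G$. The matrix $S$ is always a convex combination of points of $\mathcal S_1$, so the trajectory is feasible. The eigenvalues of $C$ are $\Theta(1)$.

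## 4. Lower bound analysis

We check that each step of the trajectory is an iteration of Algorithm 1. Lemma 4 identifies the projection, Lemma 5 the step lengths and Lemma 6 the outcome of the line search. Theorem 7 combines them.

**Lemma 4.** *Let a step of the trajectory begin at $(y,S)$ and have target $W$. For every $\alpha\ge\min\{1,\alpha_{\min}\}$,*
$$P_{\mathcal S_1}(S+\alpha X)=\operatorname{Diag}(W-v^0).$$

*Proof.* Put $\operatorname{val}(W')=\sum_jW_j'/(\vartheta Z_{jj})$, so that $X\bullet\operatorname{Diag}(W')=\mu\vartheta\operatorname{val}(W')$. The squared diameter of $\mathcal S_1$ is $O(n^{12})=o(\mu)$. By the variational inequality for projections, it suffices to show that $\operatorname{val}(W)$ exceeds by at least $1$ the value of every other vector in $\mathcal W\cup(2v^0-\mathcal W)$.

Choose $i$ so that the step belongs to a turn of phase $i$ or to the start cycle of phase $i+1$. Rotor $i$ is then in some position $r^\kappa$, up to $O(\eta_i)$. Put $V=n^6/z_i$, and let $z$ be the value of $v$ on the front. In the start cycle, rotor $i+1$ differs from $z\mathbf 1$ by a relative amount $O(\eta_i)$.

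The values of $v^0$ and of every $u_l$ are $O(n^3/z_i)=o(V)$. The other values are as follows.

- By (3.1), $\operatorname{val}(W_i^\kappa)=(1+o(1))V$. The other two vectors $W_i^{\kappa'}$ have $|\operatorname{val}|\le(1-\Omega(1))V$.
- For $l<i$, (3.1) and (3.8) give $|\operatorname{val}(W_l^{\kappa'})|\le(1/2+o(1))V$. For $l>i$ this value is $o(V)$, because $d^{\kappa'}$ has sum zero.
- For $l\le i$, Lemma 2 gives
$$|\operatorname{val}(W_l^{\rm st})|\le(1+o(1))\frac{K_l}{\Sigma}\cdot\frac4{\varsigma z_l}\le(1/2+o(1))V.$$
- The modules contribute $o(n)/z_i$ to $\operatorname{val}(\mathbf 1)$. At most $n/4$ source coordinates lie in the front, where $v\ge(1/2-o(1))z_i$. On the other source coordinates $v\ge z_i$. Hence $0<\operatorname{val}(W^\star)\le(3/4+o(1))V$.
- For $l>i$, $\operatorname{val}(W_l^{\rm st})=K_l/z+O(\eta_iV)>0$. By (3.8), the largest of these occurs at $l=i+1$, with a margin $\Omega(n^4)$.

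Thus every vector of $2v^0-\mathcal W$ has value at most $(1-\Omega(1))V$. It remains only to compare $W_i^\kappa$ with $W_{i+1}^{\rm st}$ when $i<T$. By (3.1) and (3.2),

$$
\operatorname{val}(W_i^\kappa)=\frac{\Lambda_i}{z_i}+\pi_i(v)-\frac{\Lambda_i}{2c_+L_iz}\sum_{l>i}x_l^2\psi_{\eta_l}(x_l)+O(\eta_iV).\tag{4.1}
$$

Recall that $\eta_iV=o(V/L_i)$.

*In a turn,* the term containing the sum in (4.1) is $O(\eta_iV)$ by Lemma 3. The function $\pi_i$ is nonincreasing along $u_i$, so $\pi_i(v)\ge\pi_i(v^{\rm end})$. At least one main step of the phase remains, so $z\ge z_{i+1}\big(1+(1-o(1))/L_i\big)$. By (3.7),

$$
\operatorname{val}(W_i^\kappa)-\operatorname{val}(W_{i+1}^{\rm st})\ge(1/2-o(1))V/L_i.
$$

*In the start cycle,* we have $z=z_{i+1}$ and $\pi_i(v)=\pi_i(v^{\rm end})+O(\eta_iV)$. The sum in (4.1) is nonnegative. By (3.7),

$$
\operatorname{val}(W_{i+1}^{\rm st})-\operatorname{val}(W_i^\kappa)\ge(1/2-o(1))V/L_i.
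$$

In both cases the margin exceeds $1$, since $V/L_i=\Omega(n^2)$. ∎

**Lemma 5.** *For each step of the trajectory, Algorithm 1 computes $\nu_k=t$. If the step is accepted, it computes $\alpha_{k+1}=\alpha_{\min}$.*

*Proof.* We have $t<1$, and the designated entry is multiplied by $\rho$. For the first claim we show that no entry has a smaller factor.

In a load or release step, the factor of an entry of spring $i$ is $(w_i'/w_i)(1+x_i'e_j)/(1+x_ie_j)$. It increases with $e_j$ in a load step and decreases with $e_j$ in a release step. So the designated entry has the smallest factor. Entries outside spring $i$ have factors $1+o(1)$.

In the main step of a turn, the other two moving entries of the rotor have factors $\sqrt\rho+o(1)$ and $1/\varsigma+o(1)$. In the main step of a start cycle, the three entries other than the brake increase. In both cases all remaining factors are $1+o(1)$.

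For the second claim, let $\Delta$ denote the change in the step. The matrix $\Delta S$ is constant on each spring. The vectors $e^l$ have disjoint supports, sum zero and norm at least one. Hence $\|\Delta Z\|\ge\|\Delta U\|$, and

$$
-\langle\Delta U,\Delta\nabla g\rangle=\mu\sum_j\frac{(\Delta Z_{jj})^2}{Z_{jj}Z_{jj}'}\ge\frac{\mu}{4G^2}\|\Delta U\|^2.
$$

The quotient in Step 3 is therefore at most $4G^2/\mu<\alpha_{\min}$. ∎

**Lemma 6.** *If $M\ge3$, every step of the trajectory satisfies (2.1).*

*Proof.* Up to an additive constant,

$$
g/\mu=\Phi+\sum_l\phi_{\eta_l}(x_l),\qquad\Phi=\sum_j\log(v_j/\vartheta).
$$

The last term of (2.1) equals $\gamma\mu E$, where $E=\sum_j(Z_{jj}'/Z_{jj}-1)$. Spring $l$ contributes

$$(w_l'/w_l)\big(q+(x_l'-x_l)\phi_{\eta_l}'(x_l)\big)-q$$

to $E$. In phase $i$, Lemma 3 gives $\sum_{l\ne i}x_l^2=O(\eta_i^2)$.

We first estimate the change in $\Phi$. In a load or release step, each entry of $v/\vartheta$ changes by a relative amount $O(\eta_i/n)$. So $\Phi$ changes by $O(\eta_i)$.

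In the main step of a turn in epoch $\ell$, the rotor and the factor $\vartheta^{-1}$ each contribute $O(\eta_i)$. By (3.9), the source contributes at least $(1/2-o(1))N_\ell/L_i$. The front contributes at least $-(1/3+o(1))N_\ell/L_i$. In the main step of a start cycle, $\Phi$ increases by $\log(G^3\rho^2\varsigma)+o(1)>1$. Since $N_\ell\to\infty$, we conclude that

$$
\text{every main step of phase }i\text{ increases }\Phi\text{ by at least }1/L_i\ge n\eta_i.\tag{4.2}
$$

Now let the step go from $U^k$ to $U^{k+1}$.

*Release.* Here $g(U^{k+1})-g(U^k)=\mu(-\phi_0(\xi)+o(1))$ and $E=\xi^2\psi_0(\xi)+o(1)$. The first inequality of (3.3) gives (2.1).

*Main.* The spring is loaded at $U^{k-1}$. By (3.3) and (4.2), $g(U^{k+1})-g(U^{k-1})\ge\mu(3G-o(1))$. Moreover $E$ equals $c_++o(1)$ or $\Sigma+o(1)$, so $E\le3G$. This gives (2.1).

*Load.* Here $\phi_{\eta_i}'(x_i)=O(\eta_i)$, so $E=O(\eta_i)$. At each of $U^{k-2}$ and $U^{k+1}$ exactly one spring is loaded. At both points,

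$$\sum_l\phi_{\eta_l}(x_l)=\phi_0(\xi)+O(\eta_i).$$

This also holds across a change of phase, because $\eta_{i-1}=\sqrt2\,\eta_i$. One main step lies between the two points, so (4.2) gives

$$
g(U^{k+1})-g(U^{k-2})\ge\mu\big(n\eta_i-O(\eta_i)\big)\ge\gamma\mu E.
$$

The index $k-2$ occurs in the minimum in (2.1) because $M\ge3$. ∎

**Theorem 7.** *Fix parameters of Algorithm 1 with $M\ge3$ and $\gamma<1/2$. For infinitely many $n$ there is an $n^{17}$-bounded instance of $(\mathcal P)$ with real diagonal data, $H=1$, $p_1=\infty$ and $m,n_1\le n$, in which the eigenvalues of $C$ are $\Theta(1)$ and $X^*$ is a multiple of $I$. On this instance, Algorithm 1 with $U^0=0$ and exact arithmetic has the following properties.*

1. *For all $k\le2^{n^{1/6}}$, it does not stop, and*
$$g^*-g(U^k)\ge\big(1-O(1/\log n)\big)\big(g^*-g(U^0)\big).$$
2. *There are at least $2^{n^{1/6}}$ consecutive iterations in which $\|X^k\|$ and the condition number of $X^k$ exceed $2^{n^{1/6}}$, and $\sigma_k\nu_k<2^{-n^{1/6}}$.*

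*Proof.* The matrices $A_l$ are orthogonal and have norm $\Theta(1)$. The matrix $I$ is primal feasible, and $C\succ O$. So Assumption 1 holds.

Consider the dual point $y=-x^0$, $S=\operatorname{Diag}(W^\star-v^0)$. It has $Z=0.6n^5I$, so $\nabla_yg=0$ there. The entries of $W^\star$ sum to $0.6n^6$. For every other vector of $\mathcal W\cup(2v^0-\mathcal W)$, the sum is at most $(1/2+o(1))n^6$. Hence this point is optimal, and $X^*=\frac53n^{12}I$. All elements of $\mathcal S_1$ have norm $O(n^6)$, so the instance is $n^{17}$-bounded.

By Lemma 4 with $\alpha=1$, the residual in Step 1 is $\Omega(n^6)$ along the trajectory, so the stopping test fails. By Lemmas 4–6 and induction, Algorithm 1 generates the trajectory, with $\sigma_k=1$ throughout.

The entries of $Z^k$ are at most $2G$, and those of $Z^0$ are $\Theta(1)$. Therefore

$$g^*-g(U^k)\ge\mu n(5\log n-O(1)),\qquad g^*-g(U^0)\le\mu n(5\log n+O(1)).$$

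By (3.4), the last phase has more than $L_T\ge2^{T/2}>2^{n^{1/6}}$ steps. During that phase, $Z^k$ has entries of orders $1$ and $2^{-T}$, and $t_k=O(n^{-6}2^{-T})$. Both claims follow. ∎

The large value of $\mu$ is only a normalization. If $C$ and $\mathcal Q_1$ are multiplied by $\mu^{-1/2}$ and $\mu$ is replaced by $1$, every $U^k$ is multiplied by the same factor. With $\varepsilon=0$, the iteration lower bound thus also holds for $\mu=1$.

## 5. Upper bound analysis

Throughout this section the instance is $R$-bounded, $U^0=0$ and $\varepsilon=0$. We write $\mathrm{poly}$ for any positive quantity bounded by $R^{O(1)}$. The **capped method** is Algorithm 1 with $\alpha_k$ replaced by $\min\{\alpha_k,1/\|X^k\|\}$ in Step 2.

Lemma 8 bounds the iteration count in terms of the search directions. Lemma 9 bounds the iterates of the monotone method.

Let $U$ and $U'$ be feasible, and let $\varrho_j$ be the eigenvalues of $Z(U)^{-1}Z(U')$. Direct calculation gives

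$$
\langle\nabla g(U),U'-U\rangle=X(U)\bullet Z(U')-n\mu+b^\top(y'-y),\tag{5.1}
$$

$$
g(U)+\langle\nabla g(U),U'-U\rangle-g(U')=\mu\sum_j(\varrho_j-1-\log\varrho_j).\tag{5.2}
$$

Put $\chi_k=\langle\nabla g(U^k),D^k\rangle$. The projection inequality gives, for all $U'\in\mathcal M$,

$$
\langle\nabla g(U^k),U'-U^k\rangle\le\chi_k+\frac{\langle D^k,U'-U^k-D^k\rangle}{\alpha_k},\qquad\chi_k\ge\frac{\|D^k\|^2}{\alpha_k}.\tag{5.3}
$$

Hence $g(U^k)\ge g(U^0)$ by (2.1). Also $g^*-g(U^0)=f(X^*)-g(0)\le\mathrm{poly}$ and $\|b\|=\|\mathcal A(X^*)\|\le\mathrm{poly}$. Applying (5.2) with $U=U^*$ and $U'=U^k$ yields

$$
\|Z^k\|\le\mathrm{poly},\qquad\|X^k\|\le\exp(\mathrm{poly}).\tag{5.4}
$$

The bounds on $\mathcal A$ and $\mathcal S_h$ then give $\|U^k\|+\|U^*\|\le B$ for some $B=\mathrm{poly}$.

The next proof uses the standard local-norm estimate for self-concordant functions, as in [18, 20].

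**Lemma 8.** *Let $0<\delta\le1$ and $\bar D=1+\sup_k\|D^k\|$. Algorithm 1 and the capped method each reach $g^*-g(U^k)\le\delta$ for some $k\le\mathrm{poly}\cdot\bar D^2/\delta^2$. If $H=0$, the factor $\bar D^2$ can be omitted.*

*Proof.* Suppose that $g^*-g(U^k)>\delta$. Put $\pi=\langle\nabla g(U^k),U^*-U^k\rangle$. By concavity $\pi>\delta$. By (5.1), $\|X^k\|\le\mathrm{poly}\cdot(1+\pi)$. In particular, $1/\alpha_k\le\mathrm{poly}\cdot(1+\pi)$ for both methods.

From (5.3),

$$
\pi\le\chi_k+B\sqrt{\chi_k/\alpha_k},\qquad\pi\le\chi_k\big(1+B/\|D^k\|\big).
$$

The first inequality gives $\chi_k\ge\delta^2/\mathrm{poly}$. The second gives $\chi_k/\|D^k\|\ge\pi/(\bar D+B)$. If $H=0$, we can use instead $\chi_k/\|D^k\|=\|\nabla g(U^k)\|\ge\pi/B$.

Let

$$\omega=\|(Z^k)^{-1/2}\mathcal B(D^k)(Z^k)^{-1/2}\|\le\mathrm{poly}\cdot\|X^k\|\,\|D^k\|.$$

Then $\chi_k/\omega\ge\delta/(\mathrm{poly}\cdot\bar D)$, where quotients by $\omega=0$ are read as $+\infty$.

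We have $\nu_k\ge\min\{1,\tau/\omega\}$. For $t\omega\le1/2$, the inequality $\log(1+x)\ge x-x^2$ gives

$$g(U^k+tD^k)\ge g(U^k)+t\chi_k-\mu t^2\omega^2.$$

Consequently, the accepted step satisfies

$$
t_k\chi_k\ge\Omega(1)\min\Big\{\chi_k,\ \frac{\chi_k}{\omega},\ \frac{\chi_k^2}{\mu\omega^2}\Big\}\ge\frac{\delta^2}{\mathrm{poly}\cdot\bar D^2}.
$$

The reference value in (2.1) never decreases. While the gap exceeds $\delta$, it rises by at least $\gamma$ times this amount every $M$ iterations. Its total rise is at most $g^*-g(U^0)\le\mathrm{poly}$. ∎

**Lemma 9.** *If $M=1$, the iterates of Algorithm 1 satisfy $\|X^k\|\le R^{O(\log R)}$.*

*Proof.* Let $\mathcal R(X)=\sum_h\max_{S\in\mathcal S_h}S\bullet X$ be the regularizer. Apply (5.3) to the point $U'$ that has $y'=y^k$ and attains these maxima for $X^k$. This gives

$$\mathcal R(X^k)-\sum_hS_h^k\bullet X^k\le\chi_k+\mathrm{poly}.$$

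We also have $X^k\bullet Z^k=n\mu$ and $\|b-\mathcal A(X^k)\|^2\le\chi_k/\alpha_{\min}$. Hence, for some $P=\mathrm{poly}$,

$$
\mathcal R(X^k)+C\bullet X^k\le2\chi_k+P.
$$

If $\chi_k\le P$, it follows that $\|X^k\|\le\mathrm{poly}$. If $\chi_k>P$, then $\mathcal R(X^k)\le3\chi_k$. The $S_h$-component of any $D^j$ lies in $2\mathcal S_h$, and its $y$-component has norm at most $\sqrt{\alpha_{\max}\chi_j}$. Therefore

$$
|\langle\nabla g(U^k),D^j\rangle|=O\big(\chi_k+\sqrt{\chi_k\chi_j}\big)\quad\text{for all }j,\text{ whenever }\chi_k>P.\tag{5.5}
$$

Fix an iteration $K$. Let $k_0\le K$ be the least index such that $\chi_k>P$ for all $k_0\le k<K$. Step 2 ensures $X^{k+1}\preceq X^k/(1-\tau)$, so $\|X^{k_0}\|\le\mathrm{poly}$. For $k_0\le k\le K$, put

$$
\theta_k=\sum_{j=k}^{K-1}t_j,\qquad\Gamma_k=\sum_{j=k}^{K-1}t_j\chi_j.
$$

Since $M=1$, we have $\gamma\Gamma_k\le g(U^K)-g(U^k)\le\mathrm{poly}$. For $k<K$, concavity, (5.5) and the Cauchy–Schwarz inequality give

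$$
\gamma\Gamma_k\le\langle\nabla g(U^k),U^K-U^k\rangle=O\big(\chi_k\theta_k+\sqrt{\chi_k\theta_k\Gamma_k}\big).
$$

So $\Gamma_k\le c_1\chi_k\theta_k$ for a constant $c_1$, and hence

$$
\Gamma_{k+1}\le\Gamma_k\exp\big(-t_k/(c_1\theta_k)\big).\tag{5.6}
$$

Given $k\in[k_0,K)$, let $l$ be the last index in $[k,K)$ with $\chi_l\le2\Gamma_k/\theta_k$. It exists because $\Gamma_k/\theta_k$ is a weighted mean of the $\chi_j$. All later $\chi_j$ exceed this threshold, so $\theta_{l+1}\le\theta_k/2$. By (5.6),

$$
\Gamma_{l+1}\le e^{-1/(2c_1)}\Gamma_k.
$$

Since $\chi_l\theta_k\le2\Gamma_k$, (5.5) also gives

$$
\langle\nabla g(U^l),U^k-U^l\rangle=O(\Gamma_k),\qquad\langle\nabla g(U^l),U^K-U^l\rangle=O(\Gamma_k).\tag{5.7}
$$

By (5.1), the first estimate yields $X^l\bullet Z^k\le\mathrm{poly}$. Thus $\|X^l\|$ and $\|X^{l+1}\|$ are at most $\mathrm{poly}\cdot\|X^k\|$.

If $\Gamma_k\le\mu$, combine the second estimate with (5.2) and $g(U^K)\ge g(U^l)$. This gives $Z^K\succeq\Omega(1)Z^l$, so $\|X^K\|\le\mathrm{poly}\cdot\|X^k\|$.

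Start from $k=k_0$ and repeatedly replace $k$ by $l+1$. After $O(\log R)$ rounds, either $k=K$ or $\Gamma_k\le\mu$. Each round multiplies the bound on $\|X^k\|$ by $\mathrm{poly}$, which proves the claim. ∎

**Theorem 10.** *Consider an $R$-bounded instance, with $U^0=0$, $\varepsilon=0$ and $0<\delta\le1$. An iterate with $g^*-g(U^k)\le\delta$ occurs within*

1. *$\exp(R^{O(1)})/\delta^2$ iterations of Algorithm 1;*
2. *$R^{O(\log R)}/\delta^2$ iterations of Algorithm 1 if $M=1$;*
3. *$R^{O(1)}/\delta^2$ iterations of Algorithm 1 if $m=0$ or $H=0$;*
4. *$R^{O(1)}/\delta^2$ iterations of the capped method.*

*Proof.* We have

$$\|D^k\|\le\alpha_k\|\nabla g(U^k)\|\le\mathrm{poly}\cdot\alpha_k(1+\|X^k\|).$$

Statements 1 and 2 follow from Lemma 8, together with (5.4) and Lemma 9, respectively. For the capped method the same inequality gives $\bar D\le\mathrm{poly}$, which proves statement 4. If $m=0$, then $\mathcal M$ has diameter $\mathrm{poly}$, so again $\bar D\le\mathrm{poly}$. The case $H=0$ is part of Lemma 8. ∎

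## 6. Conclusion

For $M\ge3$ and $\gamma<1/2$, the exponential constants in the convergence analysis of DSPG cannot be replaced by polynomial ones. In exact arithmetic, the method can spend exponentially many iterations between a well-conditioned starting point and a well-conditioned solution. On $R$-bounded instances, Theorem 10 shows that this requires equality constraints, a norm term and a non-monotone line search together. It also shows that a cap on the spectral step removes the effect, at the cost of one matrix norm per iteration.

Several questions remain open. We do not know the worst case for $M=2$, or whether the bound for $M=1$ can be made polynomial. Our instance uses an $\ell_\infty$ term with a general linear map, so it leaves the entrywise $\ell_1$ model of [15] undecided. It would also be useful to have an example with short rational data that survives rounding errors.
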